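# Batched CRPO: Linear Convergence for Safe Reinforcement Learning with Near-Optimal Network Width and Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (SRL) asks for a policy of maximal expected reward among those whose expected costs stay within given limits. With two-layer networks of width $m$, the constraint-rectified policy optimization (CRPO) method of Xu, Liang and Lan has a stated error of $\tilde O(T^{-1/2}+m^{-1/8})$ after executing $T$ policies. We improve both terms. First, under their realizability and coverage conditions, CRPO with a rollout critic has error $\tilde O(T^{-1/2}+m^{-1/2})$. Second, we propose Batched CRPO, which simulates a whole run of CRPO from one batch of episodes. If the distribution mismatch coefficient is bounded and realizability extends to mixtures of network policies, its optimality gap and constraint violation decay geometrically in $T$. This holds for the last iterate, for any number of constraints, and without Slater's condition. Both methods reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ neurons and $\tilde O(\epsilon^{-4})$ samples. We prove lower bounds that match these two rates up to logarithmic factors.

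## 1 Introduction

In many applications of reinforcement learning (RL), the agent must respect limits on risk, energy or delay while it collects reward. Safe RL (SRL) models these limits as constraints on expected total costs. When the state space is large, the policy is usually a neural network, and three resources matter: the number of policies executed in the environment, the size of the network, and the number of samples.

**Primal-dual** methods handle the constraints through Lagrange multipliers, and their analyses usually rely on a strictly feasible policy (Slater's condition). **Primal** methods update only the policy. CRPO (Xu et al., 2021) is a primal method that takes a natural policy gradient (NPG) step on a violated constraint if there is one, and on the reward otherwise.

Theorem 2 of Xu et al. (2021) bounds the error of neural CRPO by $\tilde O(T^{-1/2}+m^{-1/8})$. The version proved in their appendix has $m/\sqrt T$ as the first term. In contrast, unconstrained neural policy optimization can converge linearly (Alfano et al., 2023). That analysis uses growing stepsizes and near-monotone improvement of one fixed objective, which a switching method does not have. This leaves two questions.

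▷ Can a primal SRL method with neural policies converge linearly in the number of executed policies?

▷ What network width and sample size are necessary and sufficient?

We answer the first question positively under a standard mismatch condition, and we settle the second up to logarithmic factors in its dependence on the accuracy.

### 1.1 Main Contributions

**A New Algorithm:** Each round of Batched CRPO executes one policy. It then runs CRPO offline in a neighborhood of the current policy, against limits that tighten geometrically. Rejection sampling turns the stored episodes into rollouts of any policy in that neighborhood.

**Theoretical Guarantee:** The table gives the cost of reaching error $\epsilon$. Logarithmic factors are omitted from the powers of $\epsilon$.

| Result | Executed policies | Width | Samples |
|---|---|---|---|
| Xu et al. (2021), Theorem 2 | $\epsilon^{-2}$ | $\epsilon^{-8}$ | $\epsilon^{-6}$ |
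| Its restatement in their appendix | $\epsilon^{-18}$ | $\epsilon^{-8}$ | $\epsilon^{-22}$ |
| Theorem 1 (their coverage condition) | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Theorem 2 (bounded mismatch) | $\log(1/\epsilon)$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Theorem 3 (lower bounds) | – | $\epsilon^{-2}$ | $\epsilon^{-4}$ |

Our upper bounds hold for one stationary output policy, whereas the earlier bound is an average over iterates. They do not depend on the number of states, the input dimension, or any Fisher or covariance eigenvalue. The number of constraints enters only logarithmically. The linear rate counts executed policies, and the number of offline updates remains polynomial in $1/\epsilon$.

### 1.2 Related Work

**Safe RL:** The switching rule of CRPO builds on Lan and Zhou (2020). In tabular problems, the $O(1/\sqrt T)$ primal-dual rate of Ding et al. (2020) has been improved to $\tilde O(1/T)$ (Liu et al., 2021). Linear rates are also known there, under Slater's condition, with constants that depend on the number of constraints or on the instance (Gladin et al., 2023; Ding et al., 2023). Lu et al. (2026a,b) give recent last-iterate guarantees.

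With function approximation, Mondal and Aggarwal (2024) and Satheesh et al. (2026) assume Slater's condition and a nondegenerate Fisher matrix. Naskar and Aggarwal (2026) obtain $\tilde O(\epsilon^{-2})$ samples with a neural critic for average reward, up to approximation errors. Theorem 3 rules out a dimension-free rate of that order on the class studied here.

The closest use of data reuse is by Tian et al. (2024). They need $\tilde O(\mathrm{poly}(d)\epsilon^{-3})$ simulator queries when all action-value functions are linear in $d$ features. A single batch is known to suffice under other structure, namely linear dynamics (Hong and Tewari, 2024) or, without constraints, finite dimension and coverage of all policies (Tkachuk et al., 2024).

**Finite-Time Analysis of Neural Policy Optimization:** Without constraints, Cayci et al. (2022) improved the bounds of Wang et al. (2020) to $\tilde O(\epsilon^{-5})$ samples and actor width $\tilde O(\epsilon^{-4})$ for the entropy-regularized problem. Alfano et al. (2023) obtained linear convergence and $\tilde O(\epsilon^{-4})$ samples under bounded mismatch and further concentrability conditions. We know of no earlier linear rate for constrained problems with neural policies, and of no matching bound on the width.

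**Origin of the Techniques:** Conservative policy mixtures are due to Kakade and Langford (2002). Comparing with a mixture of occupancy measures is the hidden convexity argument of Zhang et al. (2020), which Fatkhullin et al. (2025) combine with shifted constraints. Mandel et al. (2016) replay logged RL data by rejection sampling. The observation that mirror descent needs small bias rather than small variance appears in Neu and Olkhovskaya (2020) and Lan (2023). We also use symmetric initialization (Bai and Lee, 2020) and lazy scaling (Chizat et al., 2019). Other tools are credited where they are used.

## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

We consider a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, an initial distribution $\xi$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$ and write $x=(s,a)$. Each transition produces a reward $c_0(s,a,s')$ and costs $c_1,\dots,c_p$, all in $[-1,1]$.

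For a stationary policy $\pi$, let $J_i(\pi)$ and $Q^i_\pi(x)$ be the expected discounted sums of $c_i$, starting from $\xi$ and from $x$ respectively. Let $\nu_\pi=(1-\gamma)\sum_{\ell\ge0}\gamma^\ell\,\mathbb P_\pi(s_\ell\in\cdot)$. With $\langle\cdot,\cdot\rangle$ denoting the inner product over actions at a state, the performance difference lemma (Kakade and Langford, 2002) reads

$$J_i(\pi')-J_i(\pi)=H\int\langle Q^i_\pi,\pi'-\pi\rangle\,d\nu_{\pi'}.\tag{1}$$

### 2.2 The SRL Problem

Let $\pi^*$ be a stationary policy that maximizes $J_0(\pi)$ subject to $J_i(\pi)\le d_i$ for $i=1,\dots,p$, and let $\nu^*=\nu_{\pi^*}$. We measure a policy by

$$\mathrm{err}(\pi)=\max\Big\{J_0(\pi^*)-J_0(\pi),\ \max_{1\le i\le p}\big(J_i(\pi)-d_i\big)\Big\}.$$

### 2.3 Policy Parameterization

Given features $\psi(x)\in\mathbb R^d$ with $\|\psi(x)\|\le1$, define

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m b_r\,\mathrm{ReLU}(W_r^\top\psi(x)),\qquad u_W(a|s)\propto\exp f((s,a);W).$$

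We call $u_W$ a *network policy*. Let $\Pi$ be the set of finite convex combinations of network policies, with weights that do not depend on the state.

To initialize, draw $w_1,\dots,w_{m/2}$ independently from a distribution $\mathcal D$. For $r\le m/2$, set $W_{0,r}=W_{0,r+m/2}=w_r$ and $b_r=-b_{r+m/2}=1$. Then $f(\cdot;W_0)=0$.

We choose $\mathcal D$ so that $\mathbb P(|w^\top v|\le t)\le C_0t$ for all unit vectors $v$ and all $t>0$. Any bounded density with bounded support qualifies, as does the uniform distribution on the sphere.

The tangent feature $\phi(x)\in\mathbb R^{md}$ has blocks $m^{-1/2}b_r\mathbb 1(W_{0,r}^\top\psi(x)>0)\psi(x)$, so $\|\phi(x)\|\le1$. The corresponding infinite-width class is

$$\mathcal F_R=\Big\{x\mapsto\mathbb E_{w\sim\mathcal D}\big[\mathbb 1(w^\top\psi(x)>0)\,\lambda(w)^\top\psi(x)\big]:\ \mathbb E\|\lambda(w)\|^2\le R^2\Big\}.$$

Xu et al. (2021) use the subclass $\mathcal F_{R,\infty}$ in which $\|\lambda(w)\|_\infty\le R/\sqrt d$. Their definition also has an offset $f(\cdot;W_0)$, which vanishes here. Enlarging $R$ if necessary, we take $R\ge H$.

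## 3 The Batched CRPO Algorithm

Algorithm 1 is CRPO for policies of the form $(1-\rho)\bar\pi+\rho u_W$, where $\bar\pi$ is a fixed base policy. It has integer parameters $N,K,M$ and a confidence parameter $q\ge\max\{2,\log|\mathcal A|\}$. We always set

$$m=4K,\qquad\alpha=\frac1{2H\sqrt N},\qquad\tau=2C_0HNK^2e^q.\tag{2}$$

The scale $\tau$ keeps both networks in the lazy regime.

> **Algorithm 1: CRPO$(\bar\pi,\rho,d',\eta)$**
>
> 1. Draw a fresh initialization $W_0$, and set $U_0=0$.
> 2. For $j=0,\dots,N-1$:
>    - Let $u_j=u_{\tau W_0+U_j}$ and $\hat\pi_j=(1-\rho)\bar\pi+\rho u_j$.
>    - Average $M$ value samples for $\hat\pi_j$ to get $\bar J_{0,j},\dots,\bar J_{p,j}$.
>    - If $\bar J_{i,j}\le d_i'+\eta$ for all $i\ge1$, set $i_j=0$ and $\chi_j=1$. Otherwise let $i_j$ be any violated index and set $\chi_j=-1$.
>    - Compute $\bar\theta_j$ by (3) from $K$ critic samples for $\hat\pi_j$, using coordinate $i_j$ of the labels.
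>    - Set $U_{j+1}=U_j+\alpha\chi_j\bar\theta_j$.
> 3. Among the steps with $i_j=0$, return the $\hat\pi_j$ with the largest $\bar J_{0,j}$. If there is no such step, return $\hat\pi_0$.

**Policy Evaluation:** Fix a state distribution $\sigma$ before the call. A *critic sample* for $\pi$ is a pair $(x,y)$ with $x\sim\sigma\times\mathrm{Unif}(\mathcal A)$, $y\in[-H,H]^{p+1}$ and $\mathbb E[y_i|x]=Q^i_\pi(x)$. Every sample uses fresh randomness. Writing $y_k$ for the selected coordinate of the $k$-th label, the critic starts from $\theta_0=0$ and computes

$$\theta_{k+1}=\theta_k+\big(y_k-f(x_k;\tau W_0+\theta_k)\big)\nabla_Wf(x_k;\tau W_0+\theta_k),\qquad\bar\theta=\frac1K\sum_{k<K}\theta_k.\tag{3}$$

The stepsize is one and there is no projection. This critic has small bias, but its variance need not be small.

**Constraint Estimation:** A *value sample* for $\pi$ is a vector $y\in[-Y,Y]^{p+1}$ with $\mathbb Ey_i=J_i(\pi)$.

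Both kinds of sample can be produced by a *direct rollout*. Start at $x$, continue with $\pi$ with probability $\gamma$ after each transition, and return $H$ times $(c_0,\dots,c_p)$ at the last transition. Starting from $x\sim\xi\cdot\pi$ gives a value sample with $Y=H$.

**Policy Optimization:** Direct rollouts execute a new policy at every step. Algorithm 2 avoids this. It uses $\rho=1/(H|\mathcal A|)$ and two constants $\kappa,\Gamma$ specified in Theorem 2.

> **Algorithm 2: Batched CRPO**
>
> 1. Let $\pi_0$ be the uniform policy, and set $\epsilon_0=2H$.
> 2. For $t=0,\dots,T-1$:
>    - Execute $\beta_t=\gamma\pi_t+(1-\gamma)\mathrm{Unif}(\mathcal A)$ for $N(K+M)$ episodes of $2\lceil Hq\rceil$ steps from $\xi$.
>    - Set $d_i'=d_i+(1-\kappa)\epsilon_t$ for $i=1,\dots,p$.
>    - Compute $\pi_{t+1}=\mathrm{CRPO}(\pi_t,\rho,d',2\Gamma)$, obtaining each sample by replaying one unused episode.
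>    - Set $\epsilon_{t+1}=(1-\kappa)\epsilon_t+3\Gamma$.
> 3. Return $\pi_T$.

**Replay:** Every policy $\pi=(1-\rho)\pi_t+\rho u$ satisfies $\gamma\pi\le\beta_t$. To *test step $\ell$ against $\pi$* means to accept that step with probability $\gamma\pi(a_\ell|s_\ell)/\beta_t(a_\ell|s_\ell)$. A critic sample for $\pi$ is obtained in two stages.

1. Test steps $0,1,\dots$ against $\pi_t$. Let $G$ be the first rejected step, and put $x=(s_G,a_G)$.
2. Test steps $G+1,G+2,\dots$ against $\pi$. Let $G'$ be the first rejected step, and put $y_i=Hc_i(s_{G'-1},a_{G'-1},s_{G'})$.

For a value sample, run the second stage with $G=0$ and multiply $y$ by $\pi(a_0|s_0)/\beta_t(a_0|s_0)$. If an episode ends too early, return any sample.

## 4 Convergence Analysis

Both upper bounds use the following assumption.

**Assumption 1 (Realizability).** We have $Q^i_\pi\in\mathcal F_R$ for $i=0,\dots,p$ and (a) every network policy $\pi$, or (b) every $\pi\in\Pi$.

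Version (a) relaxes Assumption 2 of Xu et al. (2021). Version (b) is stronger than (a), and is implied by the usual all-policy realizability. We write

$$\mathcal E(C)=\frac{8qH}{\sqrt N}+12qCR\sqrt{\frac{|\mathcal A|}K}.$$

### 4.1 Fixed Sampling Distribution Setting

**Assumption 2 (Coverage).** We can sample from a state distribution $\sigma$ with $\|d\nu^*/d\sigma\|_{L^2(\sigma)}\le C$.

Xu et al. (2021) sample from the stationary distributions of network policies. Their appendix assumes such a bound, with constant $C_{RN}$, for all of those distributions. By Jensen's inequality, Assumption 2 then holds with $C=C_{RN}$ for the stationary state distribution of the uniform policy. Their Assumptions 1, 3 and 4 are not needed here.

**Theorem 1.** *Suppose Assumptions 1(a) and 2 hold. Run Algorithm 1 with direct rollouts, $\rho=1$, $d'_i=d_i$, $N=M=T$, $q=\log(11(p+1)|\mathcal A|TK/\delta)$ and $\eta=2H\mathcal E(C)$. With probability at least $1-\delta$, it returns a network policy with*

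$$\mathrm{err}(\pi_{\rm out})\le\frac{24qH^2}{\sqrt T}+72qCRH\sqrt{\frac{|\mathcal A|}m}.$$

Error $\epsilon$ is therefore reached with $T=\tilde O(H^4\epsilon^{-2})$ and $m=\tilde O(C^2R^2H^2|\mathcal A|\epsilon^{-2})$. This takes $\tilde O(C^2R^2H^6|\mathcal A|\epsilon^{-4})$ rollouts of mean length $H$.

*Outline of Proof Idea.* The critic's error splits into a part of size $\tilde O(R/\sqrt K)$ and a centered part. The centered part can have large norm, but it is sub-Gaussian with parameter $H$ in every fixed direction, so it averages out over the actor's steps. The functions $Q^i_{\hat\pi_j}$ depend on the initialization, so we also need an approximation bound that holds for all of $\mathcal F_R$ at once. The proof is in Appendix A.

### 4.2 Bounded Mismatch Setting

In this setting the agent can only run episodes from $\xi$.

**Assumption 3 (Mismatch).** There are $D\ge1$ and $\varsigma\ge0$ such that, for every $\pi\in\Pi$, the positive part of the measure $\nu^*-D\nu_\pi$ has mass at most $\varsigma$.

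With $\varsigma=0$, this is the mismatch condition under which Alfano et al. (2023) prove their unconstrained linear rate. Since $\nu_\pi\ge\xi/H$, it holds with $D=H\|d\nu^*/d\xi\|_\infty$ whenever that quantity is finite. It does not follow from Assumption 2.

**Theorem 2.** *Suppose Assumptions 1(b) and 3 hold. Run Algorithm 2 with*

$$\kappa=\frac\rho D,\quad M=\Big\lceil\frac N{\gamma^2\rho^2}\Big\rceil,\quad q=\log\frac{13(p+1)|\mathcal A|TN(K+M)}\delta,\quad\Gamma=\rho H\mathcal E(2)+2\kappa H^2\varsigma.$$

*With probability at least $1-\delta$,*

$$\mathrm{err}(\pi_T)\le2H\exp\Big(-\frac T{DH|\mathcal A|}\Big)+\frac{24qDH^2}{\sqrt N}+144qDRH\sqrt{\frac{|\mathcal A|}m}+6H^2\varsigma.$$

For $\varsigma=0$, error $\epsilon$ is reached after executing

$$T=\lceil DH|\mathcal A|\log(4H/\epsilon)\rceil$$

policies, whatever the number of constraints. It suffices to take $N=\tilde O(D^2H^4\epsilon^{-2})$ and $m=\tilde O(D^2R^2H^2|\mathcal A|\epsilon^{-2})$. The output mixes the uniform policy with $T$ networks, so it has $\tilde O(\epsilon^{-2})$ neurons in total. For $\gamma\ge1/2$, the number of transitions is

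$$\tilde O\big(D^5H^8|\mathcal A|^2(R^2+H^4|\mathcal A|)\,\epsilon^{-4}\big).$$

*Outline of Proof Idea.* Moving the occupancy measure of $\pi_t$ a fraction $\kappa$ towards that of $\pi^*$ contracts the gap and all the violations by $1-\kappa$. Bounded mismatch places the corresponding policy in the neighborhood that replay can simulate. Algorithm 1 competes with this unknown policy on the true values, so there is no linearization error to force $\kappa$ to shrink with $\epsilon$. The proof is in Appendix B.

**Remark 1.** Suppose only that $\|d\nu^*/d\nu_\pi\|_{L^2(\nu_\pi)}\le C$ for all $\pi\in\Pi$. Since $(z-D)_+\le z^2/(4D)$, Assumption 3 holds for every $D\ge1$ with $\varsigma=C^2/(4D)$. Taking $D=3C^2H^2/\epsilon$ gives $T=\tilde O(C^2H^3|\mathcal A|/\epsilon)$, which is an $\tilde O(1/T)$ rate. The width and sample size are then polynomial in $1/\epsilon$, but no longer match Theorem 3.

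### 4.3 Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $R\ge2$, $0<\epsilon\le c$ and $L=\log(R/\epsilon)$. There is a family of problems with common features, $\gamma=1/2$, $|\mathcal A|=2$, $d=O(L)$ and $\mathcal D$ uniform on the sphere. In each member, all action-value functions lie in $\mathcal F_{R,\infty}$, and Assumptions 2 and 3 hold with $C=D=2$ and $\varsigma=0$. Moreover:*

*(a) In some member, every mixture of network policies of width at most $cR^2/(\epsilon^2L^4)$ has error greater than $\epsilon$, whatever the weights in both layers.*

*(b) Consider any algorithm that draws at most $cR^2/(\epsilon^4L^2)$ transitions from state-action pairs of its choice. In some member, it has error greater than $\epsilon$ with probability at least $1/8$.*

Thus, for fixed $\gamma,|\mathcal A|,C,D$ and $\varsigma=0$, the dimension-free width and sample bounds of Theorems 1 and 2 are optimal in both $R$ and $\epsilon$ up to logarithms. Part (a) also applies to networks trained outside the lazy regime. The proof is in Appendix C.

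## 5 Conclusion

We showed that neural CRPO attains near-optimal width and sample size, and that a batched version converges linearly under bounded mismatch. We have not optimized the dependence on $H$, $|\mathcal A|$ or $D$. The guarantees concern the returned policy, and the policies used to collect data may violate the constraints. It remains open whether logarithmically many batches suffice under Assumption 2 alone at the same sample cost.

# Supplementary Materials

## A Proof of Theorem 1: Fixed Sampling Distribution Setting

We write $\|\cdot\|_\sigma$ and $\langle\cdot,\cdot\rangle_\sigma$ for the norm and inner product of $L^2(\sigma\times\mathrm{Unif}(\mathcal A))$.

### A.1 Supporting Lemmas

The first lemma is a vector-feature version of a result of Bach (2017).

**Lemma 1 (Uniform approximation).** *With probability at least $1-2Ke^{-q}$ over $W_0$, every $Q\in\mathcal F_R$ admits a $\theta^*$ with $\|\theta^*\|\le\sqrt2R$ and $\|Q-\phi^\top\theta^*\|_\sigma^2\le qR^2/K$.*

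*Proof.* Define operators into $L^2$ by $\Phi_wv=\mathbb 1(w^\top\psi>0)\psi^\top v$ and $\Phi\theta=\phi^\top\theta$. Let $\Sigma_w=\Phi_w\Phi_w^*$ and $\Sigma=\mathbb E\Sigma_w$. Both are positive semidefinite with trace at most one. Put

$$Z=K\Sigma-\sum_{r=1}^{2K}\Sigma_{w_r}=K(\Sigma-2\Phi\Phi^*).$$

First compress these operators to a fixed finite-dimensional subspace. Lemma 3.4 of Tropp (2012) states that independent random symmetric matrices $X_r$ satisfy

$$\mathbb E\,\mathrm{tr}\exp\Big(\sum_rX_r\Big)\le\mathrm{tr}\exp\Big(\sum_r\log\mathbb Ee^{X_r}\Big).$$

Since $0\preceq\Sigma_w\preceq I$, we have $\mathbb Ee^{-\Sigma_w}\preceq I-\Sigma/2$. Operator monotonicity of the logarithm gives $\log\mathbb Ee^{-\Sigma_w}\preceq-\Sigma/2$. Treating $K\Sigma$ as one deterministic summand, we get $\mathbb E\,\mathrm{tr}\,e^Z\le\mathrm{tr}\,I$. Hence

$$\mathbb E\,\mathrm{tr}(e^Z-I-Z)\le-\mathrm{tr}\,\mathbb EZ\le K.$$

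The function $e^z-1-z$ is nonnegative, and it is at least $e^q/2$ for $z\ge q\ge2$. So $\mathbb P(\lambda_{\max}(Z)>q)\le2Ke^{-q}$. These events increase along an increasing sequence of subspaces with dense union, so the bound also holds without compression.

Outside this event, $\Sigma\preceq2\Phi\Phi^*+(q/K)I$. For $Q\in\mathcal F_R$ and any $g\in L^2$, Cauchy–Schwarz gives

$$\langle g,Q\rangle_\sigma\le R\langle g,\Sigma g\rangle_\sigma^{1/2}\le\sqrt2R\|\Phi^*g\|+R\sqrt{q/K}\,\|g\|_\sigma.$$

The right side is the support function of the closed convex set

$$\{\Phi\theta+r:\ \|\theta\|\le\sqrt2R,\ \|r\|_\sigma\le R\sqrt{q/K}\}.$$

By the separation theorem, $Q$ belongs to this set. ∎

The next lemma combines the usual bias–noise decomposition (Bach and Moulines, 2013) with the energy inequality for least mean squares (Hassibi et al., 1996).

**Lemma 2 (Critic error).** *Fix $\phi$. Let $(x_k,y_k)$ be i.i.d. with $x_k\sim\sigma\times\mathrm{Unif}(\mathcal A)$, $|y_k|\le H$ and $\mathbb E[y_k|x_k]=Q(x_k)$. Write $\phi_k=\phi(x_k)$, and let $\bar\theta$ be the average of $\theta_0,\dots,\theta_{K-1}$, where*

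$$\theta_0=0,\qquad\theta_{k+1}=\theta_k+(y_k-\phi_k^\top\theta_k)\phi_k.\tag{4}$$

*Then $\|\theta_k\|\le kH$, and $\phi^\top\bar\theta=Q+\phi^\top\bar z+h$ with the following properties.*

*(i) For every fixed $v$, $\mathbb E\exp(v^\top\bar z)\le\exp(H^2\|v\|^2/2)$.*

*(ii) If $Q$ admits a $\theta^*$ as in Lemma 1, then $\|h\|_\sigma\le6qR/\sqrt K$ with probability at least $1-2e^{-q}$.*

*Proof.* The norm bound follows from $\|I-\phi_k\phi_k^\top\|\le1$. Let $\zeta_k=y_k-Q(x_k)$, and define

$$z_0=0,\qquad z_{k+1}=(I-\phi_k\phi_k^\top)z_k+\zeta_k\phi_k.$$

Let $\bar z$ be the average of $z_0,\dots,z_{K-1}$, and put $h=\phi^\top(\bar\theta-\bar z)-Q$.

(i) Fix $k\ge1$. Define $v_{k-1}=v$ and $v_{l-1}=(I-\phi_l\phi_l^\top)v_l$. Then

$$v^\top z_k=\sum_{l<k}\zeta_l\,\phi_l^\top v_l,\qquad\|v_{l-1}\|^2\le\|v_l\|^2-(\phi_l^\top v_l)^2.$$

Hence $\sum_{l<k}(\phi_l^\top v_l)^2\le\|v\|^2$ on every sample path.

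The vector $v_l$ depends only on samples with index greater than $l$. Reveal the samples in decreasing order, with $x_l$ before $y_l$. Hoeffding's lemma at each step gives

$$\mathbb E\exp\Big(v^\top z_k-\frac{H^2}2\sum_{l<k}(\phi_l^\top v_l)^2\Big)\le1.$$

This proves the bound for $z_k$, and convexity gives it for $\bar z$.

(ii) Let $r=Q-\phi^\top\theta^*$, $r_k=r(x_k)$, $\tilde\theta_k=\theta_k-z_k-\theta^*$ and $A_k=\phi_k^\top\tilde\theta_k$. Then $\tilde\theta_{k+1}=\tilde\theta_k+(r_k-A_k)\phi_k$, so

$$\|\tilde\theta_{k+1}\|^2\le\|\tilde\theta_k\|^2+r_k^2-A_k^2.\tag{5}$$

We have $r_k^2\le(H+\sqrt2R)^2\le6R^2$ and $\sum_k\mathbb Er_k^2\le qR^2$. Since $e^z\le1+2z$ on $[0,1]$, it follows that $\mathbb E\exp(\sum_kr_k^2/(6R^2))\le e^{q/3}$. So $\sum_kr_k^2\le8qR^2$ with probability at least $1-e^{-q}$. On that event, (5) gives

$$\|\tilde\theta_k\|^2+\sum_{l<k}A_l^2\le2R^2+8qR^2\le9qR^2\qquad\text{for all }k\le K.\tag{6}$$

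Let $X_k=\min\{1,A_k^2/(9qR^2)\}$, and let $\mathbb E_k$ condition on the samples before $k$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E\exp\sum_k(\mathbb E_kX_k/2-X_k)\le1$. So, with probability at least $1-e^{-q}$,

$$\sum_k\mathbb E_kX_k\le2\sum_kX_k+2q.$$

Under (6), $\sum_kX_k\le1$ and $\mathbb E_kX_k=\|\phi^\top\tilde\theta_k\|_\sigma^2/(9qR^2)$. On both events, therefore, $\sum_k\|\phi^\top\tilde\theta_k\|_\sigma^2\le27q^2R^2$. Finally, $h=K^{-1}\sum_k\phi^\top\tilde\theta_k-r$, so

$$\|h\|_\sigma\le(\sqrt{27}\,q+\sqrt q)R/\sqrt K\le6qR/\sqrt K.\qquad∎$$

**Lemma 3 (One call of Algorithm 1).** *Before the call, fix a policy $u^\circ$, a measure $\nu$ of mass at most one with $\|d\nu/d\sigma\|_{L^2(\sigma)}\le C$, and numbers $J_0^\circ,\dots,J_p^\circ$ and $\Delta\ge0$. Suppose that, for every $i$ and every network policy $u$, the policy $\pi=(1-\rho)\bar\pi+\rho u$ satisfies $Q^i_\pi\in\mathcal F_R$ and*

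$$\Big|J_i^\circ-J_i(\pi)-\rho H\int\langle Q^i_\pi,u^\circ-u\rangle\,d\nu\Big|\le\Delta.\tag{7}$$

*Let $\Gamma=\rho H\mathcal E(C)+\Delta$. Suppose also that $\eta=2\Gamma$, that $M\ge NY^2/(\rho H)^2$, and that $d_i'\ge J_i^\circ$ for $i\ge1$. Then, with probability at least $1-11(p+1)|\mathcal A|NKe^{-q}$,*

$$J_0(\pi_{\rm out})\ge J_0^\circ-2\Gamma,\qquad J_i(\pi_{\rm out})\le d_i'+3\Gamma\quad(i\ge1).$$

*Proof.* **Step 1: Linearization.** Put $B=NKH$. Call $x$ *regular* if $\tau|w_r^\top\psi(x)|\ge B\|\psi(x)\|$ for all $r$. At a regular $x$, a perturbation $\theta$ with $\|\theta\|<B$ changes no activation. Hence

$$f(x;\tau W_0+\theta)=\phi(x)^\top\theta,\qquad\nabla_Wf(x;\tau W_0+\theta)=\phi(x).\tag{8}$$

By (2), a fixed $x$ is irregular with probability at most $(m/2)C_0B/\tau=e^{-q}$.

Consider an auxiliary run that uses the same randomness and the same form of neural actor, but replaces (3) by (4). In this run $\|\theta_k\|<B$ and $\|U_j\|<B$ always hold, by Lemma 2. The $NK$ critic inputs are independent of $W_0$, so they are all regular with probability at least $1-NKe^{-q}$. In that case the two runs coincide, by (8) and induction. We analyze the auxiliary run from now on.

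Let $\mathcal S^\circ$ be the set of states at which all actions are regular. By Markov's inequality, $\nu(\mathcal S\setminus\mathcal S^\circ)\le N^{-1/2}$ except with probability $|\mathcal A|\sqrt Ne^{-q}$.

**Step 2: Regret at one state.** Let $Q_j=Q^{i_j}_{\hat\pi_j}$. Condition on $W_0$ and on all samples drawn before the $j$-th critic is trained. Lemma 2 then gives $\phi^\top\bar\theta_j=Q_j+n_j+h_j$, where $n_j=\phi^\top\bar z_j$. Put $g_j=\chi_j(Q_j+n_j)$.

Fix $s\in\mathcal S^\circ$, and let $\|\cdot\|_\infty$ denote the maximum over actions at $s$. By (8), $u_0$ is uniform and $u_{j+1}=u_j\exp(\alpha g_j+\alpha\chi_jh_j)/Z_j$, where $Z_j$ is the normalizer. Telescoping gives

$$\sum_j\big(\alpha\langle g_j+\chi_jh_j,u^\circ\rangle-\log Z_j\big)=\langle u^\circ,\log(u_N/u_0)\rangle\le\log|\mathcal A|\le q.$$

By Hoeffding's lemma,

$$\log Z_j\le\alpha\|h_j\|_\infty+\alpha\langle g_j,u_j\rangle+\alpha^2\|g_j\|_\infty^2/2.$$

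Combining the two displays yields

$$\sum_j\chi_j\langle Q_j,u^\circ-u_j\rangle\le\frac q\alpha+\sum_j\Big(\chi_j\langle n_j,u_j-u^\circ\rangle+\alpha H^2+\alpha\|n_j\|_\infty^2+2\|h_j\|_\infty\Big).\tag{9}$$

**Step 3: Concentration.** We integrate (9) over $\mathcal S^\circ$ against $\nu$ and bound the three random terms.

The first term integrates to $v_j^\top\bar z_j$, where $\|v_j\|\le2$ and $v_j$ is determined before the $j$-th critic is trained. By Lemma 2(i) and Chernoff's bound, except with probability $e^{-q}$,

$$\sum_jv_j^\top\bar z_j\le2H\sqrt{2qN}\le2qH\sqrt N.$$

For the second term, Lemma 2(i) implies that $\mathbb E\exp(n_j(x)^2/(4H^2))\le\sqrt2$ for each $x$. Jensen's inequality then gives

$$\mathbb E\exp\Big(\frac1{4H^2}\int\|n_j\|_\infty^2\,d\nu\Big)\le\sqrt2|\mathcal A|.$$

So $\int\|n_j\|_\infty^2d\nu\le4qH^2$ for all $j$, except with probability $\sqrt2|\mathcal A|Ne^{-q}$.

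For the third term, we use Cauchy–Schwarz and then Lemmas 1 and 2(ii). Except with probability $(2K+2N)e^{-q}$, for all $j$,

$$\int\|h_j\|_\infty\,d\nu\le C\sqrt{|\mathcal A|}\,\|h_j\|_\sigma\le6qCR\sqrt{|\mathcal A|/K}.$$

Outside $\mathcal S^\circ$ we use $|\langle Q_j,u^\circ-u_j\rangle|\le2H$. Substituting $\alpha=1/(2H\sqrt N)$ gives

$$\frac1N\sum_j\chi_j\int\langle Q_j,u^\circ-u_j\rangle\,d\nu\le\Big(2+2+\frac52+1\Big)\frac{qH}{\sqrt N}+12qCR\sqrt{\frac{|\mathcal A|}K}\le\mathcal E(C).\tag{10}$$

**Step 4: Switching.** By Hoeffding's inequality, except with probability $2(p+1)Ne^{-q}$, all value estimates satisfy

$$|\bar J_{i,j}-J_i(\hat\pi_j)|\le Y\sqrt{2q/M}\le\rho qH/\sqrt N\le\Gamma/8.$$

By (7) and (10), some step $j$ has $\chi_j(J^\circ_{i_j}-J_{i_j}(\hat\pi_j))\le\Gamma$. At a step with $i_j\ge1$, this quantity exceeds $\eta-\Gamma/8>\Gamma$. So the step in question has $i_j=0$ and $J_0(\hat\pi_j)\ge J_0^\circ-\Gamma$.

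The output rule loses at most $\Gamma/4$ in reward relative to this step. The output also passed the constraint test, so $J_i(\pi_{\rm out})\le d_i'+\eta+\Gamma/8$ for $i\ge1$. The failure probabilities in the four steps sum to at most $11(p+1)|\mathcal A|NKe^{-q}$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 3 with $\rho=1$, $Y=H$, $\nu=\nu^*$, $u^\circ=\pi^*$ and $J_i^\circ=J_i(\pi^*)$. By (1), condition (7) holds with $\Delta=0$. Feasibility of $\pi^*$ gives $d_i\ge J_i^\circ$. Therefore $\mathrm{err}(\pi_{\rm out})\le3H\mathcal E(C)$ with probability at least $1-\delta$. Substituting $N=T$ and $K=m/4$ gives the stated bound. ∎

## B Proof of Theorem 2: Bounded Mismatch Setting

### B.1 Supporting Lemmas

In both lemmas we condition on the rounds before $t$, and $\pi=(1-\rho)\pi_t+\rho u$ for an arbitrary policy $u$.

**Lemma 4 (Replay).** *On an infinite episode of $\beta_t$, replay produces a critic sample for $\pi$ with $\sigma=\nu_{\pi_t}$, or a value sample with $Y=H/\gamma$. It reads more than $2\lceil Hq\rceil$ steps with probability at most $2e^{-q}$.*

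*Proof.* The tests are well defined because $\gamma\pi\le\gamma\pi_t+\rho=\beta_t$.

Suppose step $\ell$ is tested against $\pi$. Given the past and $s_\ell$, the probability that $a_\ell=a$ and the step is accepted is $\gamma\pi(a|s_\ell)$. So rejection has probability exactly $1-\gamma$ at every state, and an accepted action has law $\pi(\cdot|s_\ell)$. The same holds with $\pi_t$ in place of $\pi$.

In the first stage it follows that $s_G\sim\nu_{\pi_t}$. The rejected action has law $(\beta_t-\gamma\pi_t)/(1-\gamma)$, which is uniform. Given $x=(s_G,a_G)$, the second stage has the law of a direct rollout of $\pi$ from $x$. Hence $\mathbb E[y_i|x]=Q^i_\pi(x)$.

For a value sample, the weight $\pi/\beta_t\le1/\gamma$ corrects the law of the first action, so the mean is $J_i(\pi)$.

Finally, each of $G$ and $G'-G-1$ is at least $\lceil Hq\rceil$ with probability at most $\gamma^{Hq}\le e^{-q}$. Otherwise $G'\le2\lceil Hq\rceil-1$. ∎

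**Lemma 5 (Local comparator).** *Suppose Assumption 3 holds, and let $J_i^\circ=(1-\kappa)J_i(\pi_t)+\kappa J_i(\pi^*)$. There are a measure $\nu\le2\nu_{\pi_t}$ of mass at most one and a policy $u^\circ$, neither depending on $u$, such that (7) holds with $\bar\pi=\pi_t$ and $\Delta=2\kappa H^2\varsigma$.*

*Proof.* Take the density of the part of $\nu^*$ that is absolutely continuous with respect to $\nu_{\pi_t}$, and let $\omega$ be the minimum of this density and $D$. Then $\nu^*-\omega\nu_{\pi_t}$ is the positive part of $\nu^*-D\nu_{\pi_t}$, so it has mass at most $\varsigma$. Define

$$\nu=(1-\kappa+\kappa\omega)\nu_{\pi_t},\qquad\vartheta=\frac{\kappa\omega}{1-\kappa+\kappa\omega},\qquad u^\circ=\pi_t+\frac\vartheta\rho(\pi^*-\pi_t).$$

The measure $\nu$ has mass at most one and density at most $1+\rho\le2$. The function $\vartheta$ increases with $\omega$, and $D\ge1$, so $\vartheta\le\kappa D=\rho$. Hence $u^\circ$ is a policy.

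At every state,

$$\rho(u^\circ-u)=(1-\vartheta)(\pi_t-\pi)+\vartheta(\pi^*-\pi).$$

Also $(1-\vartheta)\nu=(1-\kappa)\nu_{\pi_t}$ and $\vartheta\nu=\kappa\omega\nu_{\pi_t}$. Applying (1) twice gives

$$\rho H\int\langle Q^i_\pi,u^\circ-u\rangle\,d\nu=J_i^\circ-J_i(\pi)-\kappa H\int\langle Q^i_\pi,\pi^*-\pi\rangle\,d(\nu^*-\omega\nu_{\pi_t}).$$

The last term is at most $2\kappa H^2\varsigma$ in absolute value. ∎

### B.2 Proof of Theorem 2

Extend all episodes to infinite length. By Lemma 4, this changes the run with probability at most $2TN(K+M)e^{-q}$. Each sample uses a new episode, which is independent of the earlier computation in its round. So the samples meet the requirements of Algorithm 1 with $\sigma=\nu_{\pi_t}$. This distribution is fixed before the round's initialization is drawn.

We show by induction that $\mathrm{err}(\pi_t)\le\epsilon_t$. The case $t=0$ holds because $|J_i|\le H$ and $\pi^*$ is feasible.

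Suppose the claim holds at $t$. The numbers in Lemma 5 then satisfy

$$J_0^\circ\ge J_0(\pi^*)-(1-\kappa)\epsilon_t,\qquad J_i^\circ\le d_i+(1-\kappa)\epsilon_t=d_i'\quad(i\ge1).$$

All policies in the call belong to $\Pi$, and $M\ge NY^2/(\rho H)^2$ for $Y=H/\gamma$. So Lemma 3 applies with $C=2$. Except with conditional probability $11(p+1)|\mathcal A|NKe^{-q}$, it gives

$$\mathrm{err}(\pi_{t+1})\le(1-\kappa)\epsilon_t+3\Gamma=\epsilon_{t+1}.$$

By the choice of $q$, the total failure probability is at most $\delta$. Unrolling the recursion gives

$$\epsilon_T\le2He^{-\kappa T}+3\Gamma/\kappa=2He^{-\kappa T}+3DH\mathcal E(2)+6H^2\varsigma.$$

Substituting $\kappa=1/(DH|\mathcal A|)$ and $K=m/4$ completes the proof. ∎

## C Proof of Theorem 3: Lower Bounds

### C.1 Supporting Lemma

Here we regard elements of $\mathcal F_{R,\infty}$ as functions of the feature vector.

**Lemma 6 (Interpolation).** *Let $n\ge e^8$ and $d=\lceil16\log n\rceil$, and let $\mathcal D$ be uniform on the sphere. There are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ and a set $\mathcal Z\subset\{\pm1\}^n$ with $|\mathcal Z|\ge(1-2/n)2^n$ such that the following holds. For every $z\in\mathcal Z$ and $0\le\Delta\le R/(48\sqrt n\log n)$, some $F\in\mathcal F_{R,\infty}$ has $F(x_k)=\Delta z_k$ for all $k$.*

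*Proof.* Choose $x_j\in\{\pm d^{-1/2}\}^d$ with $|x_j^\top x_k|\le1/2$ for $j\ne k$. Such vectors exist because, by Hoeffding's inequality, a random choice fails with probability less than $n^2e^{-d/8}\le1$.

We may construct $\lambda$ as a function of a standard Gaussian vector $g$. Taking its conditional expectation given $g/\|g\|$ preserves both $F$ and the bound on $\|\lambda\|_\infty$.

Let $\omega=\sqrt{8\log n}\ge8$. For a bounded map $\Lambda:\mathbb R^d\to\mathbb R^d$ and for $v\in\mathbb R^n$, define

$$(S\Lambda)_k=\frac1{\sqrt d}\,\mathbb E\big[\mathbb 1(g^\top x_k>0)\Lambda(g)^\top x_k\big],\qquad\Lambda_v(g)=\sqrt d\sum_jv_j\sin(\omega g^\top x_j)\,x_j.$$

Then $|(S\Lambda)_k|\le\mathbb E\|\Lambda(g)\|_1/d$ and $\|\Lambda_v(g)\|_\infty\le n\|v\|_\infty$. Moreover $S\Lambda_v=Gv$, where

$$G_{kj}=x_j^\top x_k\ \mathbb E\big[\mathbb 1(g^\top x_k>0)\sin(\omega g^\top x_j)\big].$$

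Let $\varphi$ be the standard normal density. The diagonal entries of $G$ all equal $G_0=\int_0^\infty\sin(\omega t)\varphi(t)\,dt$. Integrating by parts twice and using $\int_0^\infty|\varphi''|<1/2$ gives

$$G_0\ge\frac{\varphi(0)}\omega-\frac1{2\omega^2}\ge\frac1{3\omega}.$$

For $j\ne k$, the conditional variance of $g^\top x_j$ given $g^\top x_k$ is at least $3/4$. So $|G_{kj}|\le e^{-3\omega^2/8}=n^{-3}$. By diagonal dominance, $\|G^{-1}\|_{\infty\to\infty}\le1/(G_0-n^{-2})\le4\omega$.

Let $\tilde\Lambda_z$ be $\Lambda_z$ with each coordinate clipped to $[-\omega\sqrt n,\omega\sqrt n]$. For fixed $g$ and uniform $z$, each coordinate is a Rademacher sum with coefficients in $[-1,1]$. It is clipped with probability at most $2n^{-4}$, and by an amount at most $n$. By Markov's inequality, the set

$$\mathcal Z=\big\{z:\ \mathbb E_g\|\Lambda_z-\tilde\Lambda_z\|_1/d\le n^{-2}\big\}$$

contains at least a fraction $1-2/n$ of all sign vectors.

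For $z\in\mathcal Z$ we have $\|S\tilde\Lambda_z-G_0z\|_\infty\le2n^{-2}$. Put $v=G^{-1}(G_0z-S\tilde\Lambda_z)$ and $\Lambda=\tilde\Lambda_z+\Lambda_v$. Then

$$S\Lambda=G_0z,\qquad\|\Lambda(g)\|_\infty\le\omega\sqrt n+8\omega/n\le2\omega\sqrt n.$$

The choice $\lambda=\Delta\Lambda/(G_0\sqrt d)$ gives $F(x_k)=\Delta z_k$ and $\|\lambda\|_\infty\le6\omega^2\Delta\sqrt{n/d}\le R/\sqrt d$. ∎

### C.2 Proof of Theorem 3

**Construction.** Let $\Delta=8\epsilon$, and let $n$ be the largest integer with $48\Delta\sqrt n\log n\le R$. For small $c$ we have $\Delta\le1/3$, $n\ge e^8$ and $n=\Theta(R^2/(\epsilon^2L^2))$. For each $z\in\{\pm1\}^n$, define a problem as follows.

- The states are $1,\dots,n$, together with two absorbing states $+$ and $-$ in which the reward is zero. The distribution $\xi$ is uniform on $\{1,\dots,n\}$.
- The actions are $0$ and $1$. We set $\psi(j,1)=x_j$, and all other features are zero.
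- From $(j,a)$, the process moves to $\pm$ with probability $(1\pm a\Delta z_j)/2$ and receives reward $\pm1$.
- All costs are zero, and all limits $d_i$ equal one.

Every policy has $Q^0_\pi(j,a)=a\Delta z_j$, and $Q^0_\pi=0$ at the absorbing states. The family consists of the problems with $z\in\mathcal Z$, and Lemma 6 gives realizability for them.

Every $\nu_\pi$ equals $\xi/2$ on $\{1,\dots,n\}$ and gives each absorbing state a mass in $[(1-\Delta)/4,(1+\Delta)/4]$. So Assumption 3 holds with $D=2$ and $\varsigma=0$. Assumption 2 holds with $C=2$ for $\sigma=\xi/2+(\delta_++\delta_-)/4$.

Given a policy $\pi$, put $\hat z_j=1$ if $\pi(1|j)>1/2$, and $\hat z_j=-1$ otherwise. Each index with $\hat z_j\ne z_j$ contributes at least $\Delta/(2n)$ to the optimality gap. With $d_{\rm H}$ the Hamming distance, this shows that

$$\mathrm{err}(\pi)\le\epsilon\quad\Longrightarrow\quad d_{\rm H}(\hat z,z)\le n/4.\tag{11}$$

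**Part (a).** Here $J_0$ is affine in the policy. So if a mixture has error at most $\epsilon$, one of its components does too, and it suffices to consider one network. Its vector $\hat z$ records whether $f((j,1);W)>0$.

We count these vectors as in Baum and Haussler (1989). By Sauer's lemma, homogeneous halfspaces in $\mathbb R^k$ induce at most $(n+1)^k$ patterns on $n$ points. So the hidden layer has at most $(n+1)^{md}$ activation patterns. Given such a pattern, the outputs are linear in $(b_rW_r)_r\in\mathbb R^{md}$. Hence there are at most $(n+1)^{2md}$ vectors $\hat z$.

By Hoeffding's inequality, each $\hat z$ is within distance $n/4$ of at most a fraction $e^{-n/8}$ of all $z$. If $m\le n/(32d\log(n+1))$, they together cover at most a fraction $e^{-n/16}<1-2/n$. So some $z\in\mathcal Z$ is not covered. Since $n/(d\log(n+1))=\Theta(R^2/(\epsilon^2L^4))$, part (a) follows from (11).

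**Part (b).** We use Assouad's method. Suppose the algorithm makes at most $n/(32\Delta^2)$ queries, of which $N_j$ are at $(j,1)$. Let $P_z$ be the law of its transcript and output, and let $z^{(j)}$ be $z$ with coordinate $j$ flipped. The chain rule gives

$$\mathrm{KL}(P_z\|P_{z^{(j)}})=\mathbb E_z[N_j]\,\Delta\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2\,\mathbb E_zN_j.$$

The average of this quantity over uniform $j$ and uniform $z\in\{\pm1\}^n$ is at most $1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Hence

$$\mathbb E\,d_{\rm H}(\hat z,z)\ge\frac n2\Big(1-\frac14\Big)=\frac{3n}8.$$

Since $d_{\rm H}\le n$, it follows that $\mathbb P(d_{\rm H}(\hat z,z)>n/4)\ge1/6$. Removing the vectors outside $\mathcal Z$ leaves probability at least $1/6-2/n\ge1/8$. By (11), the algorithm fails with probability at least $1/8$ for some $z\in\mathcal Z$. Since $n/\Delta^2=\Theta(R^2/(\epsilon^4L^2))$, part (b) follows. ∎
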